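\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\vd}{v^{\dagger}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tc}{\mathsf{c}}
\newcommand{\ts}{\mathsf{s}}

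\begin{document}

\title[Operator Learning with One Fixed Attention Block]{Operator Learning at Arbitrary Precision\\ with One Fixed Attention Block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Learned Newton-type iterations can solve a discretized PDE to machine precision, but the learned model grows with the grid. We show that a neural operator with finitely many fixed weights can converge geometrically to the solution of the PDE itself. It consists of one looped block of continuum softmax attention and pointwise ReLU layers, without normalization. The block depends only on the dimension, the number of unknowns, and the placement of homogeneous Dirichlet conditions on the unit cube. Its input is the normalized, bounded measurable data of an arbitrary linear first-order system or of a symmetric elliptic equation in divergence form. If the solution lies in $H^{1+s}$, $0<s\le1$, then the residual or energy error after $T$ loops is $O(2^{-sT})$, whatever the type or conditioning of the equation. A second block does the same for nonlinear equations with a given contraction constant. For the Poisson equation, we prove that geometric convergence is optimal among transformers of fixed width with bounded weights. Fourier neural operators and transformers with normalized attention converge at best algebraically when the size of their layers is fixed. Finally, for stable linear problems with uniformly regular solutions, exhaustive search over a finite class of networks learns the solution operator on most inputs from a number of samples that does not depend on the required precision.
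\end{abstract}

\maketitle

\section{Introduction}

In operator learning, one approximates a map between function spaces, typically the map from the data of a PDE to its solution, by a model with finitely many parameters. Standard models such as the Fourier neural operator (FNO) \cite{FNO} and DeepONet \cite{DeepONet} usually deliver a few correct digits. Bacho et al.\ \cite{Bacho} obtained up to about fifteen with their method CHONKNORIS. It learns a rough approximation of a Tikhonov-regularized inverse Gauss--Newton Hessian and applies it repeatedly to the exact gradient of the squared residual.

Two kinds of precision should be distinguished.
\begin{itemize}
\item \textbf{Precision on a grid.} The model reproduces the solution of a fixed discretization. This is what is measured in \cite{Bacho}. A finer grid requires a larger model.
\item \textbf{Precision for the operator.} One model, with the same weights, approaches the solution of the PDE as it is run for longer.
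\end{itemize}
This article concerns the second kind. It starts from two proposals in \cite{Bacho}. The first, FONKNORIS, is a single model that receives the coefficients of a linearized equation and is meant to serve all local PDEs. The second, left open in an appendix, is to carry out the Gauss--Newton step by attention and to loop the resulting block. We show that a block of this kind exists if it is allowed to keep a memory between loops, and that its rate of convergence is optimal.

\subsection{Summary of contributions}

All results are for the unit cube with homogeneous Dirichlet conditions on prescribed faces.
\begin{itemize}
\item \textbf{A finite foundation model.} One looped block with rational weights solves every normalized linear problem of the form \eqref{eq:problem} that has a solution in $H^1$. This form contains the least-squares formulation of every first-order system with bounded measurable coefficients. For solutions in $H^{1+s}$, the energy error is $O(2^{-sT})$ (Theorem \ref{thm:linear}). The stability constant of the equation enters the required depth only through its logarithm.

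\item \textbf{Nonlinear equations.} The same rate holds when an iteration with frozen Hessian is contractive and the block can evaluate the nonlinearity (Theorem \ref{thm:nonlinear}). The block then depends on the contraction constant. Nonlinearities built from polynomials and ReLUs can be evaluated by the attention and ReLU layers themselves.

\item \textbf{Lower bounds.} For the Poisson equation with smooth data, no transformer of fixed width with bounded weights converges faster than geometrically, and geometric convergence requires exponentially large attention logits (Theorem \ref{thm:logits}). Architectures that exchange a fixed number of global quantities per layer converge at best algebraically, even with access to the exact residual (Theorem \ref{thm:bandwidth}).

\item \textbf{Sample complexity independent of the precision.} For stable linear problems with uniformly regular solutions, a fixed number of exact training pairs suffices to reach any accuracy on all but a prescribed fraction of inputs (Corollary \ref{cor:learning}).
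\end{itemize}
These results concern parameters, depth and samples. The weights are constructed or found by exhaustive search, and we make no claim about gradient-based training. Evaluating the network to accuracy $\varepsilon$ takes a number of tokens that is polynomial in $1/\varepsilon$, with a large exponent.

\subsection{Brief review of the relevant literature}

General Lipschitz or $C^k$ operators can require neural operators of exponential size \cite{LS}. Better bounds come from emulating numerical methods. For Darcy flow, FNOs of algebraic size in $1/\varepsilon$ suffice for Sobolev coefficients \cite{KLM}, and DeepONets of polylogarithmic size suffice for analytic coefficients \cite{MS}. Weight-tied neural operators are studied in \cite{Marwah}. For attention in function space, universal approximation is proved in \cite{Calvello,Furuya}, and scaling laws are studied in \cite{Yan}. In these works the network is chosen after the accuracy. This leaves the following question.

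\begin{quote}
\it Can a standard neural operator with one finite set of weights converge geometrically to the solution operator of a PDE with rough coefficients, and which architectures allow this?
\end{quote}

The closest constructions concern finite sequences. Giannou et al.\ \cite{Giannou} program looped transformers to run algorithms, including Newton's iteration for the matrix inverse. Their networks depend on the size of the matrix and on the tolerance. Sanford, Hsu and Telgarsky \cite{SHT} relate transformers to massively parallel computation. Merrill and Sabharwal \cite{Merrill} show that looped hard-attention transformers with polynomially many padding tokens capture uniform threshold circuits. We take from this literature the use of tokens as processors, and from \cite{RASP} the view of attention as selection followed by averaging. In our setting the problem has no finite size, attention is soft, and the tolerance is not known to the network. It must therefore refine its own discretization and repair the errors of its early loops.

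The numerical method combines the Newton--Schulz iteration and its homotopy variants \cite{Pan} with the hierarchical splitting of \cite{Yserentant}. We also use the composition of sawtooth functions \cite{Telgarsky}, and we index arrays by digits, as in quantized tensor formats \cite{Oseledets}. The lower bounds use the antipodal argument of \cite{DHM} and the polynomial approximation of bounded attention from \cite{AS}. The number of functionals transmitted by a layer is also considered in \cite{Wen}.

\subsection{Outline}

Section \ref{sec:method} describes the equations, the architecture and the algorithm. Section \ref{sec:theory} states the results, and Section \ref{sec:conclusion} discusses them. Appendix \ref{app:program} shows how attention executes array programs, and Appendix \ref{app:proofs} contains the remaining proofs.

\section{Operator Learning}\label{sec:method}

\subsection{The operator learning problem}

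Let $\Omega=(0,1)^d$. Fix $p\ge1$ and, for each $\alpha\le p$, a possibly empty union $\Gamma_\alpha$ of faces of $\Omega$. Put
\[
\V=\{v\in H^1(\Omega;\R^p):\ v_\alpha=0\text{ on }\Gamma_\alpha\},\qquad Dv=(v,\nabla v)\in\R^m,\quad m=p(d+1).
\]
We seek $\vd\in\V$ such that
\begin{equation}\label{eq:problem}
\int_\Omega A(x)D\vd\cdot D\varphi\,dx=\int_\Omega F(x,D\vd)\cdot D\varphi\,dx\qquad\text{for all }\varphi\in\V .
\end{equation}
Here $A(x)$ is symmetric and positive semidefinite. The problem is \emph{linear} if $F=F(x)$. Errors are measured in the energy seminorm $\|v\|_A^2=\int_\Omega A\,Dv\cdot Dv\,dx$.

\subsubsection{Two running examples}

The Darcy equation $-\nabla\cdot(a\nabla v)=f$ on $H^1_0(\Omega)$ corresponds to $A=\operatorname{diag}(0,a)$ and $F=(f,0)$.

A first-order system $J(x)Dv=f(x)$, with any number of equations, corresponds to $A=J^{\top}J$ and $F=J^{\top}f$. Then \eqref{eq:problem} is the Gauss--Newton normal equation, and for a solution $\vd$ of the system,
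\[
\|v-\vd\|_A=\|JDv-f\|_{L^2}.
\]
No ellipticity is assumed, and one coordinate may be time. Taking $(v,\nabla v)$ as the unknown covers the equations $a:\nabla^2v+b\cdot\nabla v+cv=f$, whose one-dimensional case is used for FONKNORIS in \cite{Bacho}.

\subsection{Looped transformer neural operators}\label{sec:architecture}

A state of width $w$ is a bounded measurable function $h:\Omega\to\R^w$. A \emph{pointwise layer} replaces $h(x)$ by $\psi(h(x))$, where $\psi$ is a ReLU network. An \emph{attention layer} \cite{Calvello} replaces $h(x)$ by
\begin{equation}\label{eq:attention}
h(x)+\frac{\int_\Omega e^{\mathsf Qh(x)\cdot\mathsf Kh(y)}\,\mathsf Vh(y)\,dy}{\int_\Omega e^{\mathsf Qh(x)\cdot\mathsf Kh(y)}\,dy},
\qquad \mathsf Q,\mathsf K,\mathsf V\in\R^{w\times w}.
\end{equation}
The exponents are called \emph{logits}. A \emph{block} $\mathcal B$ is a finite composition of such layers. A \emph{looped network} maps an input function $u$ to the outputs $z_T$ defined by
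\[
h_0(x)=\psi_0(x,u(x)),\qquad h_T=\mathcal B(h_{T-1}),\qquad z_T=\text{the first $m$ channels of }h_T,
\]
where the lifting $\psi_0$ is a ReLU network. The network receives no mesh, tolerance or loop index.

For nonlinear problems we may also allow \emph{residual layers}, which replace $h(x)$ by $h(x)+L_1F(x,L_2h(x))$ with fixed matrices $L_1,L_2$. They provide the knowledge of the equation that is assumed in \cite{Bacho}. We always say when they are used. An \emph{expression} is a finite composition of affine maps with rational coefficients, ReLUs and products.

\subsection{A Tikhonov-regularized iteration across resolutions}

For $t\ge1$, let $\V_t\subset\V$ be the continuous piecewise multilinear functions on the uniform mesh of width $2^{-t}$. Put $\V_0=\{0\}$. We identify a function in $\V_t$ with the vector of its unconstrained nodal values. We write $|v|$ for the Euclidean norm and $Y[v]=\|v\|_Y^2=v^{\top}Yv$.

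At level $t$, let $P:\V_{t-1}\to\V_t$ be the inclusion and let $R:\V_t\to\V_{t-1}$ be restriction to the old nodes, so that $RP=I$. The matrix $S=I-PR$ gives the hierarchical surplus, and $Z=I-R^{\top}R$ is the coordinate projection onto the new nodes. Define the stiffness matrix and the load vector by
\[
B_t[v]=\|v\|_A^2,\qquad b_t(v)\cdot\varphi=\int_\Omega F(x,Dv)\cdot D\varphi\,dx\quad(\varphi\in\V_t).
\]
Put $\mu=2^{d+5}$ and $\omega_t=2^d(1+4d)4^t$. A cellwise estimate gives $B_t\preceq\omega_tI$ when $A\preceq I$.

\begin{algorithm}[ht]
\caption{Stage $t\ge1$. The integers $\ell,\ell'$ do not depend on $t$.}\label{alg:stage}
\begin{algorithmic}[1]
\State Read approximations $(\widehat W,\widehat X,\widehat v)$ of $(W_{t-1},X_{t-1},v_{t-1})$ \Comment{empty if $t=1$}
\State $W_t\gets\mu^{-1}R^{\top}\widehat WR+\omega_tS^{\top}S$, \quad $G_t\gets B_t+W_t$ \Comment{regularized Hessian}
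\State $X\gets\frac15\big(P\widehat XP^{\top}+\omega_t^{-1}Z\big)$
\State Repeat $\ell$ times: $X\gets2X-XG_tX$ \Comment{Newton--Schulz}
\State $v\gets P\widehat v$
\State Repeat $\ell'$ times: $v\gets v+X\big(b_t(v)-G_tv\big)$ \Comment{residual correction}
\State Store $W_t$, $X_t=X$, $v_t=v$ and the function $Dv_t$
\end{algorithmic}
\end{algorithm}

Inverting $G_t$ from a scalar initial guess could take a number of Newton--Schulz steps proportional to $t$. Algorithm \ref{alg:stage} needs a bounded number because of the choice of the Tikhonov matrix $W_t$. New degrees of freedom enter with a penalty that dominates their energy, and this penalty is then relaxed by a fixed factor at each stage. Consecutive regularized Hessians are therefore comparable, with constants independent of $A$. As in \cite{Bacho}, the inverse is only needed to a fixed relative accuracy.

\subsection{Execution by attention}

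The matrices in Algorithm \ref{alg:stage} grow, while the width of the state is fixed. We store them in the spatial variable. The first three digits $i(x),j(x),k(x)$ of a uniformly distributed point in base $2^{t+1}$ are independent and uniform. A matrix $Y$ is stored as the function $Y(i(x),j(x))$, and a matrix product becomes an average over the third digit. Attention computes such averages. It also supplies multiplication, because the mean of an exponential distribution is the reciprocal of its rate. Both operations become more accurate as the logits grow from one loop to the next.

\section{Theoretical results}\label{sec:theory}

\subsection{Analytic setting}

\begin{Assumption}\label{ass}
The field $A$ is measurable and symmetric, with $0\preceq A(x)\preceq I$. The function $F(x,z)$ is measurable in $x$ and $1$-Lipschitz in $z$, with $|F(x,0)|\le1$. Problem \eqref{eq:problem} has a solution $\vd\in\V$. Moreover, one of the following holds.
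\begin{itemize}
\item[(L)] The problem is linear. In this case we put $\theta=0$.
\item[(N)] We have $\|\vd\|_A\le1$, and there is $\theta\in[0,1)$ such that, for all $v,\varphi\in\V$ with $\|v-\vd\|_A\le4/(1-\theta)$,
\begin{equation}\label{eq:contraction}
\Big|\int_\Omega\big(F(x,Dv)-F(x,D\vd)\big)\cdot D\varphi\,dx\Big|\le\theta\,\|v-\vd\|_A\|\varphi\|_A .
\end{equation}
\end{itemize}
\end{Assumption}

For a linear problem with bounded data, the bounds on $A$ and $F$ are obtained by dividing the equation by a constant. The proofs of the following results are in Appendix \ref{app:proofs}.

\subsection{Convergence}

\begin{Theorem}[One block for all linear problems]\label{thm:linear}
There is a looped network with rational weights and no residual layers, depending only on $d$, $p$ and $(\Gamma_\alpha)$, with the following properties. Let the input $u=(A,F)$ satisfy Assumption \ref{ass} with \textup{(L)}.
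\begin{enumerate}
\item[(i)] There are $v^{(T)}\in\V$ with $\|z_T-Dv^{(T)}\|_{L^2}\le2^{-T}$ for all $T\ge1$, and $\|v^{(T)}-\vd\|_A\to0$.
\item[(ii)] If $\vd\in H^{1+s}$ with $0<s\le1$, then
\begin{equation}\label{eq:rate}
\|v^{(T)}-\vd\|_A\le C\big(1+\|\vd\|_{H^{1+s}}\big)\,2^{-sT},
\end{equation}
where $C$ depends only on $\V$ and $s$.
\item[(iii)] There is $C_0$, depending only on the network, such that the two bounds at depth $T$ remain valid if an arbitrary error of supremum norm at most $C_0^{-T}$ is added after the lifting and after each layer.
\end{enumerate}
\end{Theorem}

\begin{Theorem}[Nonlinear problems]\label{thm:nonlinear}
Fix $\theta\in[0,1)$. There is a looped network with residual layers and input $A$, depending only on $\V$ and $\theta$, for which \textup{(i)--(iii)} hold for every problem satisfying Assumption \ref{ass} with \textup{(N)}. The constant in \eqref{eq:rate} now also depends on $\theta$.

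Suppose in addition that $A(x)$ and $F(x,z)$ are fixed expressions in $u(x)$ and in $(u(x),z)$, respectively, where the components of $u$ are bounded by $1$. Then the same holds for a network with input $u$ and no residual layers, which also depends on these expressions.
\end{Theorem}

\begin{Remark}[Finite grids and finite precision]
Suppose that the data are constant on the cells of a uniform grid. Running the network on the cell midpoints, with sums in \eqref{eq:attention}, amounts to replacing $x$ by the nearest midpoint in the lifting. By (iii), $2^{O(T)}$ tokens and $O(T)$ bits per stored number suffice for depth $T$. The weights are the same on every grid.
\end{Remark}

Let $\mathsf b$ be the length of a binary description of the network in Theorem \ref{thm:linear}. Let $\mathcal H$ be the finite class of looped networks with the same input and output dimensions and description length at most $\mathsf b$. Let $\Pi$ select some of the components of $Dv$, for example $v$ itself.

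\begin{Corollary}[Depth and sample complexity]\label{cor:learning}
Let $\kappa,\varrho\ge1$ and $0<s\le1$. Consider the linear problems satisfying Assumption \ref{ass} for which $\|\vd\|_{H^{1+s}}\le\varrho$ and $\|\Pi Dv\|_{L^2}\le\kappa\|v\|_A$ on $\V$. For $\varepsilon\in(0,1)$, put $T=\lceil s^{-1}\log_2(C\kappa\varrho/\varepsilon)\rceil$, with a sufficiently large $C=C(\V,s)$.
\begin{enumerate}
\item[(a)] For all these problems, the network of Theorem \ref{thm:linear} satisfies $\|\Pi z_T-\Pi D\vd\|_{L^2}\le\varepsilon$.
\item[(b)] Let $\gamma,\delta\in(0,1)$. Draw $N\ge(\mathsf b+1+\ln(1/\delta))/\gamma$ independent pairs $(u,\Pi D\vd)$ from any distribution on these problems. Some network in $\mathcal H$ fits every pair to accuracy $\varepsilon$ at depth $T$. With probability at least $1-\delta$, each network in $\mathcal H$ that does so has error at most $\varepsilon$ on a set of inputs of probability at least $1-\gamma$.
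\end{enumerate}
\end{Corollary}

The sample size does not depend on $\varepsilon$, $\kappa$, $\varrho$ or $s$.

\begin{Example}[Nonlinear Darcy flow]
Consider the benchmark equation $-\nabla\cdot(a\nabla v)+v^3=f$ of \cite{Bacho} on $H_0^1(\Omega)$. Assume that $|f|\le1$ and that $a$ is measurable with $1/\kappa\le a\le1$, for an integer $\kappa$. Let $g(r)=\max(-1,\min(1,r))^3$. The monotone equation with $g(v)$ in place of $v^3$ has a unique solution $\vd$. Testing with $(\pm\vd-1)_+$ gives $|\vd|\le1$, so $\vd$ solves the original equation. Testing with $\vd$ gives $\|\vd\|_{H^1}^2\le1+\kappa$. For $z=(z_0,z')$, put
\[
A=\frac{I}{1+\kappa},\qquad F(x,z)=\frac1{1+\kappa}\Big(z_0-\frac{g(z_0)-f(x)}3,\ \Big(1-\frac{a(x)}3\Big)z'\Big).
\]
The map $z_0\mapsto z_0-g(z_0)/3$ is $1$-Lipschitz, and $\|v\|_{L^2}\le\|\nabla v\|_{L^2}$ on $H_0^1(\Omega)$. Hence (N) holds with $\theta^2=\frac12\big(1+(1-\frac1{3\kappa})^2\big)$. For each $\kappa$, one looped network with input $(a,f)$ and no residual layers therefore converges to $(\vd,\nabla\vd)$ in $L^2$ for all such data. The convergence is geometric when $\vd\in H^{1+s}$.
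\end{Example}

\subsection{Lower bounds}

Let $\mathcal Gf\in H_0^1(\Omega)$ solve $-\Delta v=f$. Fix an integer $\sigma\ge d/2$ and put
\[
\U_\sigma=\{f\in C_c^\infty(\Omega):\ \|f\|_{H^\sigma}\le1,\ \|f\|_{L^\infty}\le1\},\qquad
\err(\Psi)=\sup_{f\in\U_\sigma}\|\Psi(f)-\mathcal Gf\|_{L^2}.
\]
We say that $\Psi$ has \emph{bandwidth} $r$ if there is a map $\mathfrak m:\U_\sigma\to\R^r$, continuous on finite-dimensional sections of $\U_\sigma$, with the following property. Whenever $\mathfrak m(f)=\mathfrak m(g)$ and $f=g$ on an open set, we have $\Psi(f)=\Psi(g)$ on that set.

For an FNO with continuous activation, $\mathfrak m$ lists the retained Fourier coefficients of all hidden states. Its bandwidth is at most twice the product of width, depth and number of modes. DeepONet, linear attention and regression with a continuous scalar kernel also have finite bandwidth. Local operations, including the evaluation of a differential residual, do not increase the bandwidth as long as $\mathfrak m$ remains continuous.

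\begin{Theorem}[Finite bandwidth]\label{thm:bandwidth}
If $\Psi$ has bandwidth $r$, then $\err(\Psi)\ge c\,(r+1)^{-(\sigma+2)/d}$, where $c=c(d,\sigma)>0$.
\end{Theorem}

Truncation of the sine series attains this rate. Softmax attention need not have finite bandwidth, but its logits determine an effective one. A \emph{$(w,L,\Lambda)$-transformer} consists of a pointwise lifting of $(x,f(x))$, then $L\ge1$ pointwise or attention layers of width $w$, and a pointwise readout. The layers need not be tied. In \eqref{eq:attention}, the matrices may be replaced by nonlinear maps $\bq,\bk,\bv:\R^w\to\R^w$. All these finite-dimensional maps are arbitrary, except that they are $\Lambda$-Lipschitz and have norm at most $\Lambda$ at the origin.

\begin{Theorem}[Precision requires large logits]\label{thm:logits}
There is $C=C(d,\sigma,\Lambda)$ with the following property. If the logits of a $(w,L,\Lambda)$-transformer $\Psi$ are bounded in absolute value by $\beta$ on $\U_\sigma$, then
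\[
\err(\Psi)\ge\big(C(\beta+L^2+w^2)\big)^{-(w+1)(\sigma+2)/d}.
\]
One may always take $\beta=C^L$.
\end{Theorem}

On the cube, $\|\mathcal Gf\|_{H^2}\le C\|f\|_{L^2}$, so Theorem \ref{thm:linear} applies with $s=1$. If queries and keys are computed from layer-normalized states, with the usual positive stabilizer and bounded weights, then $\beta$ is bounded independently of $L$. For layers of fixed size, and with fixed $\Lambda$ in the last two rows, the depth needed for $\err\le\varepsilon$ is therefore as follows.

\begin{center}
\begin{tabular}{ll}
\hline
Architecture & Depth\\
\hline
FNO or linear attention & $\Omega\big(\varepsilon^{-d/(\sigma+2)}\big)$\\
Softmax attention with normalized queries and keys & $\Omega\big(\varepsilon^{-d/(2(w+1)(\sigma+2))}\big)$\\
Softmax attention without normalization, $w$ and $\Lambda$ large enough & $\Theta\big(\log(1/\varepsilon)\big)$\\
\hline
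\end{tabular}
\end{center}

\section{Conclusion and Outlook}\label{sec:conclusion}

The principle of \cite{Bacho}, that a roughly known inverse Hessian yields an accurate solution, extends from a fixed grid to the continuum. For the problems covered by Theorem \ref{thm:linear}, it can be realized by one finite attention block that serves all equations at once. The lower bounds show that the choice of architecture matters already for the Poisson equation. At fixed layer size, both Fourier truncation and the normalization of attention exclude geometric convergence, however the network is trained.

Two questions remain. Our block performs dense linear algebra in its tokens, and we do not know whether an equation-independent block can work with a number of tokens that is nearly linear in the number of unknowns. We also do not know whether gradient-based training can find a geometrically convergent block.

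\appendix

\section{Array programs and attention}\label{app:program}

A \emph{register} is a bounded measurable function $\Omega\to\R$. A \emph{program} is a finite list of instructions that is run at stages $t=1,2,\dots$. It starts from input registers, which are bounded by $1$ and never change, and from memory registers. Each instruction creates a new register, and some registers are finally designated as the new memory. Writing $\{\cdot\}$ for the fractional part, the instructions produce:
\begin{itemize}
\item[(I1)] a coordinate $x_l$, a constant $2^{at}$ with $a\in\Z$, or the function $\{2^{at+b}x_l\}$ with integers $a,b\ge0$;
\item[(I2)] a rational affine combination of earlier registers, the ReLU of one, or a component of $F(x,\cdot)$ applied to earlier registers;
\item[(I3)] the product of two earlier registers;
\item[(I4)] a \emph{lookup}: given tuples of registers $\bq$ (the query) and $\bk$ (the key) and a register $g$, the mean of $g$ over the set $\{y:\bk(y)=\bq(x)\}$.
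\end{itemize}
A run at stage $t$ is \emph{$K$-tame} if all registers are bounded by $K^t$, all queries and keys are integer-valued, and the sets in (I4) have measure at least $K^{-t}$ for almost every $x$.

\begin{Proposition}\label{prop:compiler}
Let a program, a power of two $K\ge2$, and $K'\ge2$ be given. There are a lifting and a block, with rational weights and initially zero memory channels, that have the following property for every $t\ge1$. Suppose that the run at stage $t$, started from the memory that the network holds after $t-1$ loops, is $K$-tame. Then each memory channel after $t$ loops is bounded by $2K^t$ and is within $(K')^{-t}$ in $L^1$ of the result of that run. Residual layers occur only if the program evaluates $F$.

There is $C_0$ such that the same holds for $t\le T$ if errors of supremum norm at most $C_0^{-T}$ are added after the lifting and after each layer.
\end{Proposition}

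\begin{proof}
Each intermediate quantity has its own channel. These scratch channels are reset to zero at the end of the block, and attention and residual layers write only to them. Since $t\ge1$, constant factors can be absorbed into bounds of the form $C^t$.

\emph{Step 1: The clock.}
Define the triangle waves $\tc(\tau)=\frac14-\operatorname{dist}(\tau,\Z)$ and $\ts(\tau)=\tc(\tau-\frac14)$. They satisfy
\[
\tc(2\tau)=|\tc(\tau)|-|\ts(\tau)|,\qquad \ts(2\tau)=|\tc(\tau)+\ts(\tau)|-|\tc(\tau)-\ts(\tau)|.
\]
On $[0,\frac14]$ this follows from $(\tc,\ts)=(\frac14-\tau,\tau)$. A shift of $\tau$ by $\frac14$ sends $(\tc,\ts)$ to $(-\ts,\tc)$ and changes the sign of both sides of each identity, so they hold everywhere.

Consequently, any finite collection of the functions
\[
1,\quad t,\quad 2^{at},\quad 2^{at}x_l,\quad (\tc,\ts)(2^{at+b}x_l)
\]
is advanced exactly from $t-1$ to $t$ by a fixed pointwise layer. Their values at $t=0$ are ReLU networks in $x\in\Omega$. We call these channels the clock and advance them at the start of the block.

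\emph{Step 2: Products.}
Let $M=2^{at}$. An attention layer with query $-z(x)<0$, and with key and value both equal to the clock channel $My_1$, returns
\[
\rho_M(z)=\frac{\int_0^M\tau e^{-z\tau}\,d\tau}{\int_0^Me^{-z\tau}\,d\tau}=\frac1z-\frac{M}{e^{Mz}-1}.
\]
Thus $0\le 1/z-\rho_M(z)\le2/(Mz^2)$. For real $z$,
\[
z^2=\Big(\frac1{|z|+1}-\frac1{|z|+2}\Big)^{-1}-3|z|-2 .
\]
Let $|z|\le H$ and $M\ge4(H+2)^2$, and replace the three reciprocals by $\rho_M$. The bracket is at least $(H+2)^{-2}$ and changes by at most $2/M$. The total error is therefore at most $12(H+2)^4/M$. Products follow by polarization.

On arguments bounded by $\Lambda^t$, the intermediate values and Lipschitz constants of a fixed expression are bounded by $C^t$. Taking $a$ large gives the following statement.
\begin{equation}\label{eq:free}
\parbox{0.85\textwidth}{For each expression and each $\Lambda\ge2$, a fixed sequence of layers evaluates the expression at loop $t$ with uniform error at most $\Lambda^{-t}$ on arguments bounded by $\Lambda^t$.}
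\end{equation}

\emph{Step 3: Pointwise instructions.}
Let $\nu$ be a large integer and put $\delta=2^{-\nu t}$. In Steps 3--5, $C$ depends only on $K$ and the program. A tilde marks the simulated version of a register. After each instruction we clip the result to $[-K^t,K^t]$, using ReLUs and the clock. By tameness this does not increase the error.

We claim that each instruction can be simulated so that, if its arguments have $L^1$ errors at most $\epsilon$ with $\epsilon\ge\delta$, its result has $L^1$ error at most $(C\nu)^t\epsilon$. For (I2) this follows from Lipschitz continuity, and for (I3) from \eqref{eq:free} and the bound $K^t$. For (I1), only the fractional part needs an argument. Almost everywhere,
\[
\{\tau\}=\tfrac12-\operatorname{sgn}(\ts(\tau))\big(\tfrac14+\tc(\tau)\big).
\]
Replace $\operatorname{sgn}\ts$ by $\ts/\delta$ clipped to $[-1,1]$. For $\tau=2^{at+b}x_l$, this changes the function on a set of measure at most $4\delta$. The result is an expression in the clock, which \eqref{eq:free} evaluates within $\delta$.

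\emph{Step 4: Lookups.}
Put $\beta=\nu t$, and consider the weights
\[
\pi(x,y)=e^{-\beta|\tilde\bq(x)-\tilde\bk(y)|^2},\qquad \chi(x,y)=\mathbf 1[\bq(x)=\bk(y)].
\]
Let $\tilde o(x)$ be the mean of $\tilde g$ with weight $\pi(x,\cdot)$. Let $o(x)$ be the mean of $g$ with weight $\chi(x,\cdot)$, which is the exact lookup. Factors depending only on $x$ cancel, so $\tilde o$ is the output of attention with query $(\tilde\bq,1)$ and key $(2\beta\tilde\bk,-\beta|\tilde\bk|^2)$. By \eqref{eq:free}, we can compute this key so accurately that all logits are correct within $\delta$. The resulting change in $\tilde o$ is at most $2K^t\delta$.

The function $z\mapsto e^{-\beta|z|^2}$ is $\sqrt\beta$-Lipschitz, and $\bq,\bk$ are integer-valued. Hence
\[
|\pi-\chi|(x,y)\le e^{-\beta}+\sqrt\beta\,\big(|\tilde\bq-\bq|(x)+|\tilde\bk-\bk|(y)\big).
\]
Since $\int\pi(x,y)(\tilde o(x)-\tilde g(y))\,dy=0$, we have
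\[
(\tilde o-o)(x)\int\chi\,dy=\int\chi\,(\tilde g-g)\,dy+\int(\chi-\pi)\,\big(\tilde o(x)-\tilde g(y)\big)\,dy .
\]
Tameness gives $\int\chi\,dy\ge K^{-t}$, and so
\[
\|\tilde o-o\|_{L^1}\le K^t\|\tilde g-g\|_{L^1}+2K^{2t}\iint|\pi-\chi|\,dx\,dy\le(C\nu)^t\epsilon .
\]
This proves the claim.

\emph{Step 5: Choice of $\nu$.}
If the program has $J$ instructions, the final error is at most $\big((C\nu)^J2^{-\nu}\big)^t$. Choose $\nu$ so that this is at most $(2K')^{-t}$. Then choose the exponents in Step 2.

\emph{Step 6: Perturbations.}
Now $C$ may depend on the whole network. Suppose that errors of size $\xi\le1$ are added. Each layer has linear growth, so all states in loop $t$ are bounded by $C^t$. On states bounded by $H$, each layer is Lipschitz in the supremum norm with constant $C(1+H^2)$. The block is thus $C^t$-Lipschitz on the relevant states.

The clock and input channels evolve by themselves under a fixed Lipschitz map, so their errors are at most $C^t\xi$. The scratch channels start each loop within $\xi$ of zero. Compare loop $t$ with an unperturbed loop that starts from the same memory and from the exact clock, input and scratch channels. The results differ uniformly by at most $C^t\xi$. For $\xi\le C_0^{-T}$ and large $C_0$, this is at most $(2K')^{-t}$ for all $t\le T$.
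\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Analysis of the iteration}

Put $\eta=(1-\theta)/4$ and $\rho=\theta+\eta<1$. Choose $\ell$ and $\ell'$ so that
\[
\big(1-\tfrac1{20\mu}\big)^{2^\ell}\le\eta,\qquad \rho^{\ell'}\le\tfrac12 .
\]
We call the memory read at stage $t$ \emph{admissible} if $\widehat W$ and $\widehat X$ are symmetric and
\begin{equation}\label{eq:admissible}
\tfrac12W_{t-1}\preceq\widehat W\preceq2W_{t-1},\qquad
\tfrac12G_{t-1}^{-1}\preceq\widehat X\preceq\tfrac32G_{t-1}^{-1},\qquad
\|\widehat v-v_{t-1}\|_{G_{t-1}}\le2^{-t}.
\end{equation}
At $t=1$ these conditions are empty.

\begin{Lemma}\label{lem:iteration}
Let Assumption \ref{ass} hold, and suppose that the memory is admissible at all stages up to $t$.
\begin{enumerate}
\item[(a)] We have $C^{-t}I\preceq W_t\preceq G_t\preceq C4^tI$ and $(1-\eta)G_t^{-1}\preceq X_t\preceq G_t^{-1}$.
\item[(b)] All matrices and vectors formed in stage $t$ have norm at most $C^t$.
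\item[(c)] If $\vd\in H^{1+s}$ with $0<s\le1$, then $\|v_t-\vd\|_A\le C(1+\|\vd\|_{H^{1+s}})2^{-st/2}$.
\end{enumerate}
Here $C$ depends only on $\V$ and $\theta$, and in \textup{(c)} on $s$. If the memory is admissible at every stage, then $\|v_t-\vd\|_A\to0$ without additional regularity.
\end{Lemma}

\begin{proof}
For $v\in\V_t$, write $v=Py+e$ with $y=Rv$ and $e=Sv$. We have $\|R\|\le1$ and $\|P\|^2\le2^d$. Also $SP=0$, $RZ=0$, $SZ=Z$ and $ZS=S$.

\emph{Step 1: The penalty.}
By definition, $W_t[v]=\mu^{-1}\widehat W[y]+\omega_t|e|^2$. Hence
\begin{equation}\label{eq:decay}
W_t[Py]\le2^{-d-4}\,W_{t-1}[y].
\end{equation}
Moreover $\|W_t\|\le\|W_{t-1}\|+\omega_t\|S\|^2$, so $\|W_t\|\le C4^t$. Since $|v|^2\le2^{d+1}|y|^2+2|e|^2$, induction gives $W_t\succeq(2^{d+2}\mu)^{-t}I$. This proves the first part of (a).

\emph{Step 2: The inverse.}
Let $\widetilde G=R^{\top}G_{t-1}R+\omega_tS^{\top}S$. The identities above give
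\[
\widetilde G\,\big(PG_{t-1}^{-1}P^{\top}+\omega_t^{-1}Z\big)=R^{\top}P^{\top}+S^{\top}=I .
\]
Since $B_t[Py]=B_{t-1}[y]$ and $B_t[e]\le\omega_t|e|^2$, we have
\[
B_t[v]\le2B_{t-1}[y]+2\omega_t|e|^2,\qquad B_{t-1}[y]\le2B_t[v]+2\omega_t|e|^2 .
\]
Together with \eqref{eq:admissible}, these inequalities give $G_t\preceq3\widetilde G$ and $\widetilde G\preceq2\mu G_t$.

The matrix $X$ in line 3 lies between $\frac1{10}\widetilde G^{-1}$ and $\frac3{10}\widetilde G^{-1}$. The spectrum of $G_t^{1/2}XG_t^{1/2}$ is therefore contained in $[\frac1{20\mu},\frac9{10}]$. Each Newton--Schulz step squares $I-G_t^{1/2}XG_t^{1/2}$. This proves the rest of (a). All intermediate matrices $X$ lie between $0$ and $G_t^{-1}$, which gives (b) for the matrices.

\emph{Step 3: Residual correction.}
Define
\[
\E_t(v)^2=\|v-\vd\|_A^2+W_t[v],\qquad m_t=\min_{\V_t}\E_t,\qquad v^*=G_t^{-1}b_t(\vd).
\]
By \eqref{eq:problem}, $\E_t(v)^2=\|\vd\|_A^2-2b_t(\vd)\cdot v+G_t[v]$. Thus $\E_t(v)^2=m_t^2+\|v-v^*\|_{G_t}^2$. One correction produces $v^+$ with
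\[
v^+-v^*=(I-X_tG_t)(v-v^*)+X_t\big(b_t(v)-b_t(\vd)\big).
\]
In the $G_t$-norm, the first term is at most $\eta\,\E_t(v)$. The second vanishes in case (L). In case (N), it is at most $\theta\,\E_t(v)$ by (a), \eqref{eq:contraction} and $\|\varphi\|_A\le\|\varphi\|_{G_t}$, provided that
\[
\E_t(v)\le r_0:=\frac4{1-\theta}=\frac3{1-\rho}.
\]
Under this proviso,
\begin{equation}\label{eq:onestep}
\E_t(v^+)\le m_t+\rho\,\E_t(v).
\end{equation}
Put $\epsilon_t=\E_t(v_t)$ and $\epsilon_0=\|\vd\|_A$. By \eqref{eq:decay} and \eqref{eq:admissible}, the starting vector satisfies $\E_t(P\widehat v)\le\epsilon_{t-1}+2^{-t}$. After $\ell'$ corrections,
\begin{equation}\label{eq:recursion}
\epsilon_t\le\tfrac12\big(\epsilon_{t-1}+2^{-t}\big)+\frac{m_t}{1-\rho}.
\end{equation}

\emph{Step 4: Boundedness.}
In case (N), $m_t\le\E_t(0)\le1$. Suppose that $\epsilon_{t-1}+\frac12\le r_0$, as is true for $t=1$. Then \eqref{eq:onestep} keeps $\E_t$ at most $r_0$ throughout stage $t$, and \eqref{eq:recursion} gives $\epsilon_t+\frac12\le\frac56r_0+\frac12\le r_0$. The proviso therefore always holds. The bound $W_t[v]\le r_0^2$ and (a) give $|v|\le C^t$, and hence $|b_t(v)|\le C^t$.

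In case (L), $|b_t|\le C^t$ directly. We also have $\|v^+\|_{G_t}\le\frac14\|v\|_{G_t}+\|b_t\|_{G_t^{-1}}$ and $\|P\widehat v\|_{G_t}\le\|v_{t-1}\|_{G_{t-1}}+2^{-t}$. These inequalities again give $|v|\le C^t$, which completes (b).

\emph{Step 5: Approximation.}
Let $t\ge2$, $j=\lfloor t/2\rfloor$ and $\bar v\in\V_j$. The element mass matrices at level $j$ have smallest eigenvalue $(2^{-j}/6)^d$. Hence $W_j[\bar v]\le C2^{(d+2)j}\|\bar v\|_{L^2}^2$. Applying \eqref{eq:decay} a total of $t-j\ge j$ times, we obtain
\[
m_t\le\inf_{\bar v\in\V_j}\big(\|\vd-\bar v\|_{H^1}+C2^{-j}\|\bar v\|_{L^2}\big).
\]
We use the standard approximation property of multilinear elements, which follows from quasi-interpolation preserving the boundary conditions \cite{SZ,DS}. The $H^1$-distance from $v\in\V$ to $\V_j$ tends to zero, and it is at most $C2^{-sj}\|v\|_{H^{1+s}}$ for $0<s\le1$. Thus $m_t\to0$, and in the regular case $m_t\le C2^{-st/2}\|\vd\|_{H^{1+s}}$. Since $\frac12<2^{-1/2}\le2^{-s/2}$, the remaining claims follow from \eqref{eq:recursion}.
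\end{proof}

\subsection{Convergence of the network}

\begin{proof}[Proof of Theorems \ref{thm:linear} and \ref{thm:nonlinear}]
We write Algorithm \ref{alg:stage} as a program and apply Proposition \ref{prop:compiler}. Let $n=2^t$.

\emph{Step 1: Storage and matrix algebra.}
For a base $q\in\{n,2n\}$, the $r$th digit of $x$ is $q\{q^{r-1}x\}-\{q^rx\}$, taken coordinatewise. For $r\le3$ it is produced by (I1)--(I3). Let $i,j,k\in\{0,\dots,2n-1\}^d$ be the first three digits in base $2n$. They are independent and uniformly distributed.

A matrix $Y$ is stored as $Y(i(x),j(x))$, using $p^2$ registers for the components. A vector is stored as $v(i(x))$, using $p$ registers. Entries outside the unconstrained nodes of the relevant level are zero. A lookup with key $(i,j)$ fetches the entry at any queried pair of indices, and in particular gives transposes. To form $YY'$, fetch $Y(i,k)$ and $Y'(k,j)$, multiply them, average with query and key $(i,j)$, and multiply by $(2n)^d$. Matrix--vector products are formed in the same way.

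For an integer $a$, we have $\mathbf 1[a=0]=\relu(1-|a|)$ and $\mathbf 1[a\le0]=\relu(1-\relu(a))$. The indicators of the unconstrained nodes at levels $t$ and $t-1$ are therefore expressions in the indices and $n$. We multiply the second indicator by $\min(1,n-2)$ to account for $\V_0=\{0\}$. Up to these indicators, the entries of $I$, $R$ and $P$ at $(i,j)$ are $\mathbf 1[i=j]$, $\mathbf 1[j=2i]$ and $\prod_l\relu(1-|i_l/2-j_l|)$.

\emph{Step 2: Evaluation and assembly.}
Let $c(x)$ be the first digit in base $n$. It labels the mesh cell containing $x$. For $e\in\{0,1\}^d$, the nodal function $\varphi_{c(x)+e}$ and its gradient at $x$ are fixed polynomials in $\{nx\}$ and $n$. Fetching the $2^d$ values $v(c(x)+e)$ therefore produces $Dv(x)$. The function $F(x,Dv(x))$ is then an input, an instance of (I2), or an expression, according to the case considered.

For $e,e'\in\{0,1\}^d$ and each pair of components, form the register $A\,D\varphi_{c+e}\cdot D\varphi_{c+e'}$. Average it with key $c$ and with query $i-e$ clipped to $\{0,\dots,n-1\}^d$. Multiply the result by
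\[
n^{-d}\,\mathbf 1\big[i-e\in\{0,\dots,n-1\}^d\big]\,\mathbf 1[j-e'=i-e].
\]
Summing over $e,e'$ and applying the node indicators gives $B_t$. The vector $b_t(v)$ is assembled in the same way.

\emph{Step 3: Reading the memory.}
The previous stage stored its arrays in base $n$. Read each matrix by a lookup whose key consists of the first two digits in base $n$, and whose query is $(i,j)$ clipped to the range of these digits. Read the vector using one digit. Then apply the node indicators of level $t-1$ and symmetrize the matrices. This defines $(\widehat W,\widehat X,\widehat v)$ for arbitrary memory registers, and the memory is used in no other way. If these registers are within $\epsilon$ in $L^1$ of the correctly stored arrays, each entry that is read is correct within $n^{2d}\epsilon$.

\emph{Step 4: Induction over the stages.}
All lookups above have integer queries and keys, and they average over sets of measure at least $(2n)^{-2d}$. By Lemma \ref{lem:iteration}(b), there is a power of two $K$, independent of the data, with the following property. The run at stage $t$ is $K$-tame whenever all memories read up to and including stage $t$ are admissible, the entries read at stage $t$ are correct within $1$, and the memory registers are bounded by $K^t$.

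Apply Proposition \ref{prop:compiler} with this $K$ and a large $K'$. The three conditions hold at $t=1$. Suppose that they hold at stage $t$. Then the new memory is bounded by $2K^t\le K^{t+1}$. By Step 3, the arrays read at stage $t+1$ differ in norm from $(W_t,X_t,v_t)$ by at most $C^t(K')^{-t}$, with $C$ independent of $K'$. Lemma \ref{lem:iteration}(a) and $\eta\le\frac14$ show that \eqref{eq:admissible} holds at stage $t+1$ if $K'$ is large enough. One choice of $K'$ works for all $t$ and all data, which closes the induction.

\emph{Step 5: The output.}
Each channel holding $Dv_t$ has error at most $3K^t$ uniformly and at most $(K')^{-t}$ in $L^1$. For large $K'$, the total $L^2$ error is at most $2^{-t}$. Make these the output channels, let $\mathcal B$ perform two stages, and put $v^{(T)}=v_{2T}$. Lemma \ref{lem:iteration} gives (i) and (ii). The last assertion of Proposition \ref{prop:compiler} gives (iii) by the same induction.
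\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:learning}]
The error in (a) is at most $2^{-T}+\kappa\|v^{(T)}-\vd\|_A$, so (a) follows from \eqref{eq:rate}. In particular, some member of $\mathcal H$ fits the sample. The rest is the argument of \cite{Occam}. A network that fails on a set of probability greater than $\gamma$ fits all $N$ pairs with probability at most $e^{-\gamma N}$. There are fewer than $2^{\mathsf b+1}$ networks, and $2^{\mathsf b+1}e^{-\gamma N}\le\delta$.
\end{proof}

\subsection{Lower bounds}

\begin{Lemma}\label{lem:antipodal}
Let $\mathfrak m:\U_\sigma\to\R^r$ be continuous on finite-dimensional sections. There are $f\in\U_\sigma$ and an open set $U\subset\Omega$ such that
\[
\mathfrak m(f)=\mathfrak m(-f),\qquad f=0\text{ on }U,\qquad \|\mathcal Gf\|_{L^2(U)}\ge c\,(r+1)^{-(\sigma+2)/d},
\]
where $c=c(d,\sigma)>0$.
\end{Lemma}

\begin{proof}
Let $n$ be the least positive integer with $n^d\ge r+1$, so that $n\le2(r+1)^{1/d}$. Fix $\phi\in C_c^\infty(\Omega)$ equal to $1$ on $(\frac13,\frac23)^d$. For $\alpha$ in the unit sphere of $\R^{n^d}$, put
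\[
v_\alpha(x)=c_0\,n^{d/2-\sigma-2}\sum_{i\in\{0,\dots,n-1\}^d}\alpha_i\,\phi(nx-i),\qquad f_\alpha=-\Delta v_\alpha .
\]
The summands have disjoint supports and $\sigma\ge d/2$. Hence $f_\alpha\in\U_\sigma$ for a small $c_0=c_0(d,\sigma)$. Let $U$ be the union of the cubes $n^{-1}(i+(\frac13,\frac23)^d)$. There $v_\alpha$ is locally constant, so $f_\alpha=0$, while
\[
\|\mathcal Gf_\alpha\|_{L^2(U)}=\|v_\alpha\|_{L^2(U)}=c_0\,3^{-d/2}n^{-\sigma-2}.
\]
The sphere has dimension at least $r$. The Borsuk--Ulam theorem therefore gives $\alpha$ with $\mathfrak m(f_\alpha)=\mathfrak m(f_{-\alpha})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bandwidth}]
Take $f$ and $U$ from Lemma \ref{lem:antipodal}. Then $\Psi(f)=\Psi(-f)$ on $U$, while the exact solutions differ by $2\mathcal Gf$. One of the two errors is thus at least $\|\mathcal Gf\|_{L^2(U)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:logits}]
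All constants depend only on $d$, $\sigma$ and $\Lambda$. Attention forms a convex combination of values, so each layer has linear growth. All states, queries, keys, values and logits are therefore bounded by $C^L$. This proves the last assertion.

\emph{Step 1: Matching moments.}
Let $\nu=\lceil C_1(\beta+L^2+w^2)\rceil$, with $C_1$ large. For the state $h$ entering each attention layer, record the integrals
\[
\int_\Omega\bk(h(y))^\gamma\,dy,\qquad\int_\Omega\bk(h(y))^\gamma\,\bv(h(y))\,dy
\]
for all multi-indices with $|\gamma|\le\nu$. This defines a map $\mathfrak m$ that is continuous in the supremum norm of the input. It has $r\le L(w+1)(\nu+1)^w$ components, so $r+1\le(\nu+1)^{w+1}$. Take $f$ and $U$ from Lemma \ref{lem:antipodal}, and mark quantities computed from $\pm f$ by a superscript $\pm$. Let $\Delta_l$ be the supremum over $U$ of the difference between the two states after $l$ layers. Then $\Delta_0=0$.

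\emph{Step 2: One layer.}
We claim that
\begin{equation}\label{eq:layer}
\Delta_{l+1}\le C^L\big(\Delta_l+e^{2\beta-\nu}\big)\qquad\text{whenever }C^L\Delta_l\le1 .
\end{equation}
This is clear for a pointwise layer. For an attention layer, define
\[
\mathcal A^\pm(q)=\frac{\int_\Omega e^{q\cdot\bk^\pm(y)}\,\bv^\pm(y)\,dy}{\int_\Omega e^{q\cdot\bk^\pm(y)}\,dy}.
\]
Fix $x\in U$, and let $q^\pm$ be the two queries at $x$. The derivative of $\mathcal A^-$ is a covariance of values and keys. Hence $|\mathcal A^-(q^+)-\mathcal A^-(q^-)|\le C^L\Delta_l$.

By the hypothesis in \eqref{eq:layer}, both $q^+\cdot\bk^+$ and $q^+\cdot\bk^-$ lie in $[-\beta-1,\beta+1]$. Since $\nu\ge e^2(\beta+1)$, the Taylor polynomial of degree $\nu$ approximates the exponential on this interval within
\[
e^{\beta+1}\frac{(\beta+1)^{\nu+1}}{(\nu+1)!}\le e^{\beta-\nu}.
\]
With this polynomial in place of the exponential, the numerators of $\mathcal A^+(q^+)$ and $\mathcal A^-(q^+)$ agree, because $\mathfrak m(f)=\mathfrak m(-f)$. So do the denominators. The true denominators are at least $e^{-\beta-1}$. Therefore $|\mathcal A^+(q^+)-\mathcal A^-(q^+)|\le C^Le^{2\beta-\nu}$, and \eqref{eq:layer} follows.

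\emph{Step 3: Conclusion.}
Iterating \eqref{eq:layer} gives $\Delta_l\le lC^{Ll}e^{2\beta-\nu}$. For large $C_1$, this bound verifies the hypothesis of \eqref{eq:layer} at each layer. It also gives $|\Psi(f)-\Psi(-f)|\le e^{-\nu/2}$ on $U$. By Lemma \ref{lem:antipodal},
\[
2\err(\Psi)\ge2c\,(\nu+1)^{-(w+1)(\sigma+2)/d}-e^{-\nu/2}.
\]
Since $w\le\sqrt{\nu/C_1}$, we have $(w+1)\ln(\nu+1)\le2\nu/\sqrt{C_1}$. For large $C_1$, the second term is therefore at most half the first. The theorem follows after enlarging $C$.
\end{proof}

\end{document}
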